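\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\mE{\mathcal{E}}
\def\mI{\mathcal{I}}
\def\mL{\mathcal{L}}
\def\mO{\mathcal{O}}
\def\mP{\mathcal{P}}
\def\wt{{\rm wt}}
\def\Tr{{\rm Tr}}
\def\Enc{{\rm Enc}}
\def\eps{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Self-Orthogonal Codes of Every Order Can Achieve the Gilbert-Varshamov Bound and List-Decoding Capacity at Low Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Xing and Zhang proved that Euclidean self-orthogonality costs nothing in list decoding. We prove the same for orthogonality of every fixed order, at all sufficiently small positive rates. Call a linear code $t$-orthogonal if every coordinatewise product of at most $t$ codewords has coordinate sum zero. For every finite field $\F_q$ of characteristic $p$ and every $t\ge2$, there is $R_0>0$ with the following property. If $0<\eps<1-H_q(\delta)<R_0$, then for infinitely many lengths there are $t$-orthogonal codes of rate $1-H_q(\delta)-\eps$ that have relative distance greater than $\delta$ and are $(\delta,O(1/\eps))$-list-decodable. All their weights are divisible by $p^t$, and their $t$-th Schur powers have linear distance. In particular, triply even binary codes attain the Gilbert-Varshamov bound on an interval of positive rates. We also obtain qubit CSS codes with a transversal $T$ gate that attain the asymmetric quantum Gilbert-Varshamov bound, provided the relative $X$-distance is close enough to $1/2$. The codes are random subcodes of codes built from Drinfeld modular varieties of large rank.
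\end{abstract}

\section{Introduction}
List decoding goes back to Elias and Wozencraft \cite{El,Wo}. The decoder returns a short list of candidates, and it succeeds if the transmitted word is among them. For unrestricted codes, the best trade-off between rate and error fraction is known, and random codes attain it. Many applications, however, need codes that satisfy algebraic identities, and one wants to know what these identities cost. This paper treats orthogonality identities of arbitrary degree.

\subsection{The Gilbert-Varshamov bound}
Let $H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x)$. Throughout, $0<\delta<1-1/q$. The Gilbert-Varshamov bound says that there are $q$-ary codes of relative distance $\delta$ and rate arbitrarily close to
\begin{equation}\label{eq:gv}
1-H_q(\delta).
\end{equation}
The same number is the list-decoding capacity. Below it, a fraction $\delta$ of errors can be corrected with lists of constant size, and above it the lists must be exponentially long. For qubit CSS codes with relative distances $\delta_X$ and $\delta_Z$ against bit flips and phase flips, the corresponding bound \cite{Mat} is
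\begin{equation}\label{eq:qgv}
1-H_2(\delta_X)-H_2(\delta_Z).
\end{equation}

\subsection{Status of list decoding self-orthogonal codes}
Zyablov and Pinsker \cite{ZP} showed that random linear codes within $\eps$ of (\ref{eq:gv}) have list size $\exp(O(1/\eps))$. Guruswami, H{\aa}stad and Kopparty \cite{GHK} reduced this to $O(1/\eps)$. Identities of degree two cost nothing up to rate $1/2$. MacWilliams, Sloane and Thompson \cite{MST} showed that doubly even self-dual codes meet the Gilbert-Varshamov bound. Jin, Xing and Zhang \cite{JXZ} showed that random self-orthogonal codes achieve capacity with list size $O(1/\eps)$, and they proved a symplectic analogue for quantum codes.

For identities of degree three or more, the known asymptotically good codes come from algebraic curves. Curves can be used directly when the field is large compared with the degree \cite{WHY,Ng,Pra}. Over a small field, one concatenates with a fixed inner code \cite{CCCX,Ran,GG,Ng}. Asymptotically good binary triorthogonal codes, and good qubit codes with a transversal $T$ gate, were recently obtained in this way \cite{SJ,LWC}.

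A fixed redundant inner code creates linearly many disjoint parity checks of bounded weight. By Gallager's entropy argument \cite{Gal}, such checks keep a code and all its subcodes a constant away from capacity. We know of no earlier family of triorthogonal or triply even binary codes of positive rate that attains (\ref{eq:gv}), either for distance or for list decoding.

\subsection{Motivation}
The two applications that motivate \cite{JXZ} both lead to higher degrees. In secret sharing, self-orthogonality allows two secrets to be multiplied. Multiplying more secrets, or doing so when some shares are false, requires control of the Schur powers of the code \cite{CCCX}. In quantum coding, self-orthogonality makes the stabilizers commute. Transversal non-Clifford gates come from triorthogonality and from divisibility of the weights by $8$ \cite{BH}.

The method of \cite{JXZ} adds one random basis vector at a time, subject to the equations imposed by the earlier vectors. For triorthogonality, the $k$-th vector must satisfy about $k^2/2$ equations in $n$ unknowns. Counting solutions therefore guarantees only dimension of order $\sqrt n$, and a different source of random codes is needed.

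\subsection{Our work and techniques}
Main Theorem I shows that, over every finite field and for every $t$, there are $t$-orthogonal and $p^t$-divisible codes attaining (\ref{eq:gv}) at all rates below a constant $R_0(q,t)>0$. They do so both for distance and for list decoding with lists of size $O(1/\eps)$. Main Theorem II gives qubit CSS codes attaining (\ref{eq:qgv}) on which the gate ${\rm diag}(1,e^{2\pi i/2^t})$ is transversal, provided $\delta_X$ is close enough to $1/2$ in terms of $t$.

Some restriction on the rate is unavoidable. By Ward's bound \cite{Wa}, a $2^t$-divisible binary code has rate at most $(t+1)/2^t$. Our $R_0$ is far smaller than this, and we have not tried to optimize it. Both theorems are existence results for an infinite set of lengths, and we give no efficient decoder.

The identities pass to subcodes. So it is enough to construct one code $M$ that satisfies them and whose random subcodes behave like random linear codes. We show that this happens at low rates as soon as a random constant fraction of the coordinates of $M$ is almost independent. We call such codes \emph{free}.

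To avoid short parity checks, we descend from $\F_Q$, $Q=q^r$, by taking a single trace per coordinate. A product of traces expands into Frobenius-twisted products $f_1^{q^{a_1}}\cdots f_t^{q^{a_t}}$. Randriambololona \cite{Ran} controlled such products for $t=2$. For general $t$ they multiply degrees by about $Q^{1-1/t}$. By the Drinfeld-Vl\u{a}du\c{t} bound, the Riemann-Roch theorem on a curve leaves room only for a factor of about $Q^{1/2}$.

Our main technical result, Lemma \ref{lem:ag}, gives free codes over $\F_Q$ that leave room for a factor of order $Q/\log^2Q$, for fixed $q$. They are obtained by evaluating modular forms of small weight at supersingular points of Drinfeld modular varieties of dimension $r-1$. The distance is bounded on a curve through these points. Freeness is proved on the whole variety, using the Cartier operator and a count of base loci.

\subsection{Organization}
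Section II proves Main Theorem I from Lemma \ref{lem:ag}. Section III proves that lemma. Section IV treats quantum codes and proves Main Theorem II.

\section{List decoding of self-orthogonal codes of higher order}
\subsection{Self-orthogonal codes of higher order}
Let $q$ be a power of a prime $p$. For a linear code $C\subseteq\F_q^n$, the Schur power $C^{*j}$ is the span of the coordinatewise products of $j$ codewords. We call $C$ \emph{$t$-orthogonal} if every word of $C^{*j}$ has coordinate sum zero, for all $1\le j\le t$. We call $C$ \emph{$p^t$-divisible} if $p^t$ divides the Hamming weight of every codeword. The $3$-orthogonal codes are called triorthogonal, and the $8$-divisible binary codes are called triply even.

Write $B(x,\delta)$ for the Hamming ball of radius $\delta n$ about $x$. The code $C$ is \emph{$(\delta,L)$-list-decodable} if $|C\cap B(x,\delta)|\le L$ for all $x\in\F_q^n$.

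\subsection{Free families}
For a linear code $M$ and a set $U$ of coordinates, put $\nu_M(U)=|U|-\dim M|_U$. This is the dimension of the space of dual words supported in $U$. Adding a coordinate to $U$ increases it by $0$ or $1$. Let $U_\tau$ be the random set that contains each coordinate independently with probability $\tau$.

\begin{defn}
{\rm Let $0<\tau<1$. A family of linear codes $M$ of lengths $n\to\infty$ is \emph{$\tau$-free} if $\E\,\nu_M(U_\tau)=o(n)$.}
\end{defn}

The next lemma is the $q$-ary form of an inequality of Samorodnitsky \cite{Sam}.

\begin{lemma}\label{lem:sam}
Let $M$ run through a $\tau$-free family over $\F_q$, and put $\eta=(q^\tau-1)/(q-1)$. Then
\[\sum_{y\in M^\perp}\eta^{\wt(y)}=\E\,q^{\nu_M(U_\eta)}=q^{o(n)}.\]
\end{lemma}
\begin{proof}
The first equality holds because $q^{\nu_M(U)}$ counts the dual words supported in $U$. For the second, we show that $\log_q\E\,q^{\nu(U_\eta)}\le\E\,\nu(U_\tau)$ for every set function $\nu$ with increments in $[0,1]$.

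Condition on the last coordinate and use induction on $n$. The two conditional values of $\E\,\nu(U_\tau)$ differ by some $b\in[0,1]$. It remains to check that $1-\eta+\eta q^b\le q^{\tau b}$. This is an equality at $b=0$ and $b=1$, and the logarithm of the left side is convex in $b$.
\end{proof}

\begin{lemma}\label{lem:balls}
For every $\tau\in(0,1)$ there is $R_0>0$ with the following property. If $1-H_q(\delta)<R_0$, then there is $\beta\in(0,1)$ such that every $\tau$-free family over $\F_q$ satisfies
\[|M\cap B(x,\delta)\cap B(x',\delta)|\le|M|\,q^{-(1-H_q(\delta))n+o(n)}\,\beta^{\wt(x-x')},\]
uniformly in $x,x'\in\F_q^n$.
\end{lemma}
\begin{proof}
Put $z=\delta/((q-1)(1-\delta))<1$. Since $z\to1$ as $\delta\to1-1/q$, we can choose $R_0$ so that $z\ge1-\eta$. Define $\psi_i:\F_q\to[z,1]$ by $\psi_i(a)=z^{([a\ne x_i]+[a\ne x_i'])/2}$, and let $\bar\psi_i$ be its mean. The indicator function of the intersection of the two balls is at most $z^{-\delta n}\prod_i\psi_i(c_i)$.

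We can write $\psi_i=\bar\psi_i(1-\eta+\eta\chi_i)$, where $\chi_i\ge0$ has mean $1$. For uniform $c\in M$, the vector $c|_U$ is uniform on a subspace of index $q^{\nu_M(U)}$. Hence
\[\E_c\prod_i\psi_i(c_i)=\prod_i\bar\psi_i\cdot\E\prod_{i\in U_\eta}\chi_i(c_i)\le\prod_i\bar\psi_i\cdot\E\,q^{\nu_M(U_\eta)}=q^{o(n)}\prod_i\bar\psi_i.\]
We have $\bar\psi_i=(1+(q-1)z)/q$ if $x_i=x_i'$. Otherwise $\bar\psi_i$ is $\beta$ times this value, where $\beta=1-(1-\sqrt z)^2/(1+(q-1)z)$. Finally, $z^{-\delta}(1+(q-1)z)=q^{H_q(\delta)}$.
\end{proof}

\subsection{Construction of random $t$-orthogonal codes}
Our random codes are uniformly random subcodes of the codes in the following lemma.

\begin{lemma}\label{lem:mother}
Let $t\ge2$ and $h=(q-1)p^{t-1}$. For some $\tau>0$ there is a $\tau$-free family of codes $M\subseteq\F_q^n$ that are $t$-orthogonal and $p^t$-divisible, and such that every nonzero word of $M^{*j}$, $1\le j\le t$, has weight at least $q^{-h}n/8$.
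\end{lemma}

In Subsection F we derive Lemma \ref{lem:mother} from the next result, which is proved in Section III.

\begin{lemma}\label{lem:ag}
Let $r\ge3$ and $Q=q^r$. There are $\tau>0$ and, for infinitely many $N$, linear codes $\mE_1\subseteq\mE_2\subseteq\cdots\subseteq\F_Q^N$ such that:
\begin{itemize}
\item[(i)] the product of a word of $\mE_a$ and a word of $\mE_b$ lies in $\mE_{a+b}$;
\item[(ii)] a nonzero word of $\mE_a$ has at most $aN/(q^{r-1}-1)$ zero coordinates;
\item[(iii)] the codes $\mE_{2r^2}$ form a $\tau$-free family.
\end{itemize}
\end{lemma}

\subsection{List decoding random $t$-orthogonal codes}

\begin{thm}[Main Theorem I]\label{thm:1}
Let $q$ be a power of a prime $p$, let $t\ge2$, and let $M\subseteq\F_q^n$ run through the family of Lemma \ref{lem:mother}. There is $R_0=R_0(q,t)>0$ such that, for every $\delta\in(0,1-1/q)$ with $1-H_q(\delta)<R_0$, there is a constant $A_\delta$ with the following property. Let $0<\eps<1-H_q(\delta)$, and let $C$ be a uniformly random subcode of $M$ of dimension $\lfloor(1-H_q(\delta)-\eps)n\rfloor$. Then:
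\begin{itemize}
\item[(i)] $C$ is $t$-orthogonal and $p^t$-divisible, and the relative distance of $C^{*t}$ is at least a positive constant depending only on $q$ and $t$;
\item[(ii)] with probability $1-q^{-\Omega(n)}$, the code $C$ has minimum distance greater than $\delta n$ and is $(\delta,A_\delta/\eps)$-list-decodable.
\end{itemize}
\end{thm}

Part (i) is inherited from $M$. For (ii) we follow the plan of \cite{GHK}: a list that is long compared with its dimension contains a chain of unlikely coincidences. Freeness controls intersections of two balls, so we find a chain in which each step involves only two balls.

\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
Take $R_0$ and $\beta$ from Lemma \ref{lem:balls}. Let $\lambda$ be the bound in that lemma for $x=x'$, and put $k=\lfloor(1-H_q(\delta)-\eps)n\rfloor$. Since $0\in M$, we have $\lambda\ge1$, and so $\dim M\ge k$ for large $n$. Any $m$ linearly independent words of $M$ all lie in $C$ with probability at most $(q^k/|M|)^m$. Also, for large $n$,
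\[\lambda q^k/|M|\le q^{-\eps n/2}.\]
Put $m_0=\lceil4/\eps\rceil$ and $b=\lceil4/(\delta\log_q(1/\beta))\rceil$. We exclude three events.

(1) The code $C$ has a nonzero word in $B(0,\delta)$. This has probability at most $q^{-\eps n/2}$.

(2) Some ball $B(x,\delta)$ contains $m_0$ linearly independent words of $C$. This has probability at most $q^nq^{-\eps nm_0/2}\le q^{-n}$.

(3) Some ball $B(x,\delta)$ contains linearly independent words $c_1,\dots,c_m\in C$, $m<m_0$, with the following property. For $b$ of the indices $i$, there are $\alpha\in\F_q^*$ and $y\in{\rm span}(c_1,\dots,c_{i-1})$ such that
\begin{equation}\label{eq:step}
\alpha c_i+y\in B(x,\delta)\quad\mbox{and}\quad\wt((1-\alpha)x-y)>\delta n/2.
\end{equation}
To bound this event, fix $x$, $m$, the $b$ indices, and the coefficients that define each $\alpha$ and $y$. There are $O(q^n)$ choices. Given $c_1,\dots,c_{i-1}$, condition (\ref{eq:step}) places $c_i$ in a second ball. Its center $\alpha^{-1}(x-y)$ is at distance more than $\delta n/2$ from $x$. By Lemma \ref{lem:balls}, $M$ contains at most $\lambda^m\beta^{b\delta n/2}\le\lambda^mq^{-2n}$ such tuples. So event (3) has probability $O(q^{-n})$.

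Suppose that none of these events occurs and that $S=C\cap B(x,\delta)$ has at least $4q^{b+1}m_0$ elements. We derive a contradiction.

Any set $S'$ of at least $8$ vectors has a hyperplane section of size between $|S'|/q$ and $3|S'|/4$. Indeed, for a random linear functional, the expected sum of the squared sizes of its level sets in $S'$ is at most $(|S'|^2+|S'|)/2\le(3|S'|/4)^2$. Fix a functional that meets this bound and take its largest level set.

Repeated sections give $S=S_0\supset S_1\supset\cdots\supset S_b$ with $|S_j\setminus S_{j+1}|\ge qm_0$. Each $S_j$ is the intersection of $S$ with an affine subspace. After translating $x$ and $S$ by a codeword, we may assume $0\in S_b$. Choose a basis $c_1,\dots,c_m$ of ${\rm span}(S)$ from $S$ so that each ${\rm span}(S_j)$ is spanned by an initial segment. By (2), $m<m_0$.

By the pigeonhole principle, for each $j<b$ there is an index $i$ such that at least $q$ words of $S_j\setminus S_{j+1}$ have the form $\alpha c_i+y$, with $\alpha\neq0$ and $y\in{\rm span}(c_1,\dots,c_{i-1})$. These $b$ indices are distinct. By (1), for each of the $q-1$ values of $\alpha$, at most one $y\in C$ satisfies $\wt((1-\alpha)x-y)\le\delta n/2$. So one of the $q$ words satisfies (\ref{eq:step}), and event (3) occurs.

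Thus every list has size less than $4q^{b+1}m_0\le20q^{b+1}/\eps$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mother}}
We need two elementary facts.

\begin{lemma}\label{lem:carry}
Let $1\le j\le h<r$ and $a_1,\dots,a_j\in\Z/r$. Let $e\in[0,q^r-2]$ be the residue of $\sum q^{a_i}$ modulo $q^r-1$. Then $e$ has at most $h$ nonzero digits in base $q$. Each $a_i$ is congruent to $b-b'$, where $b$ is the position of such a digit and $0\le b'<h$.
\end{lemma}
\begin{proof}
Repeatedly replace $q$ equal entries $a$ by one entry $a+1$. This preserves $e$ and stops after fewer than $h$ steps. Since $h<r$, what remains is the base-$q$ expansion of $e$.
\end{proof}

For a code $C\subseteq\F_q^N$, let $\Lambda(C)\subseteq(\Z/p^t)^N$ be the subgroup generated by the indicator vectors of the supports of codewords. We identify $\Z/p^t$ with the ring of Witt vectors of length $t$ over $\F_p$ \cite[II.6]{Se}. An element of $(\Z/p^t)^N$ then has components $w_0,\dots,w_{t-1}\in\F_p^N$.

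\begin{lemma}\label{lem:witt}
Every element of $\Lambda(C)$ has $w_i\in C^{*(q-1)p^i}$ for all $i$.
\end{lemma}
\begin{proof}
The indicator vector of the support of $c$ has components $(c^{q-1},0,\dots,0)$. The stated condition is preserved by addition, because the $i$-th Witt addition polynomial is homogeneous of degree $p^i$ when the $j$-th components are given degree $p^j$.
\end{proof}

We also use Olson's theorem \cite{Ol}: in the group $\bigoplus_i\Z/p^{e_i}$, every sequence of more than $\sum_i(p^{e_i}-1)$ elements has a nonempty subsequence with sum zero.

\begin{proof}[Proof of Lemma \ref{lem:mother}]
Note that $h\ge t$. Let $r$ be large in terms of $q$ and $t$, and take the codes of Lemma \ref{lem:ag} with $N$ large.

\emph{Step 1: twisted products.} For $1\le j\le h$, let $\mP_j$ be the $\F_Q$-span of the functions
\[(x,\gamma)\longmapsto\prod_{i=1}^j(\gamma f_i(x))^{q^{a_i}},\qquad f_i\in\mE_{2r^2},\ a_i\in\Z/r,\]
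where $x$ is a coordinate and $\gamma\in\F_Q^*$. Collect terms according to the residue $e$ of $\sum q^{a_i}$. Then each $P\in\mP_j$ has the form $\sum_e\gamma^eF_e(x)$, where $e$ runs over a fixed set of at most $r^h$ residues modulo $Q-1$.

By Lemma \ref{lem:carry}, all the $a_i$ that contribute to a given $e$ lie in one set of at most $h^2$ residues modulo $r$. A cyclic shift moves this set into $[0,r-r/h^2]$. Hence a Frobenius power of $F_e$, depending only on $e$, lies in $\mE_a$ with $a=2r^2hq^{\lfloor r-r/h^2\rfloor}$.

A nonzero word of this code has at most $\theta N$ zeros, where $\theta=4r^2hq^{1-r/h^2}$. By the Singleton bound, its dimension is at most $2\theta N$. Therefore
\[|\mP_j|\le q^{\rho N},\qquad\rho=2r^{h+1}\theta.\]
Both $\theta$ and $\rho$ tend to $0$ as $r\to\infty$.

\emph{Step 2: a random trace.} Choose $\gamma_x\in\F_Q^*$ independently and uniformly. With $\Tr$ the trace to $\F_q$, put
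\[M_1=\{(\Tr(\gamma_xf(x)))_x:\ f\in\mE_{2r^2}\}.\]
If $\mE_{2r^2}$ projects onto $\F_Q^U$, then $M_1$ projects onto $\F_q^U$. So $\nu_{M_1}\le\nu_{\mE_{2r^2}}$, and the codes $M_1$ are $\tau$-free. Every word of $M_1^{*j}$ has the form $(P(x,\gamma_x))_x$ with $P\in\mP_j$. So $\dim M_1^{*j}\le\rho N$ for $j\le h$.

Let $P\in\mP_j$ be nonzero. The characters $\gamma\mapsto\gamma^e$ are linearly independent, so $P(x,\cdot)$ is a nonzero function for at least $(1-\theta)N\ge N/2$ coordinates $x$. On $\F_Q\cong\F_q^r$, this function is given by a homogeneous polynomial of degree $j\le h$. By the minimum distance of Reed-Muller codes, it is nonzero at $\gamma_x$ with probability at least $q^{-h}$.

By the Chernoff bound, $(P(x,\gamma_x))_x$ has weight less than $q^{-h}N/4$ with probability at most $\exp(-q^{-h}N/16)$. For large $r$, a union bound over the at most $hq^{\rho N}$ functions $P$ succeeds. We fix the $\gamma_x$ so that all nonzero words of $M_1^{*j}$, $j\le h$, have weight at least $q^{-h}N/4$.

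\emph{Step 3: puncturing.} Evaluation at a coordinate defines an element of
\[G={\rm Hom}(\Lambda(M_1),\Z/p^t)\times\prod_{j=1}^t{\rm Hom}_{\F_q}(M_1^{*j},\F_q).\]
The exponent of $G$ divides $p^t$, and $|G|\le q^{2t\rho N}$ by Lemma \ref{lem:witt}. By Olson's theorem, we can keep selecting disjoint sets of coordinates with sum zero in $G$ until at most $p^t\log_p|G|$ coordinates remain. For large $r$, this number is at most $q^{-h}N/8$.

Let $M$ be the restriction of $M_1$ to the union of the selected sets. The coordinates of $M$ sum to zero in $G$, so $M$ is $t$-orthogonal and $p^t$-divisible. Puncturing preserves freeness, and it lowers weights by at most $q^{-h}N/8$.
\end{proof}

\section{Codes from Drinfeld modular varieties}
This section proves Lemma \ref{lem:ag}. Fix $r\ge3$, and put $d=r-1$, $Q=q^r$ and $\F=\F_Q$. All varieties are over $\F$.

The varieties below parametrize Drinfeld modules of rank $r$ with level structure \cite{Dr}. The compactification is built on that of Pink and Schieder \cite{PS}, and the curves are of the kind studied by Bassa, Beelen, Garcia and Stichtenoth \cite{BBGS}. Asymptotically good codes from Siegel modular varieties appear in \cite{Mae}. We work with explicit equations and use no results from these papers.

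\subsection{The covers}
Put $x_1=1$, and let $x_2,\dots,x_r$ be the coordinates of $\mathbb A^d$. Let $V$ be the $\F_q$-span of $x_1,\dots,x_r$. Let $\Omega\subset\mathbb A^d$ be the open set on which no nonzero $v\in V$ vanishes. The polynomial
\begin{equation}\label{eq:phi}
\phi(Y)=Y\prod_{0\ne v\in V}(1-Y/v)=Y+g_1Y^q+\cdots+g_rY^Q
\end{equation}
is $\F_q$-linear and has derivative $1$, and $g_r$ is a unit on $\Omega$. Write $\phi^j$ for its $j$-th iterate, and let a variable $T$ act as $\phi$. At every geometric point of $\Omega$, the map $\phi$ is surjective with kernel of dimension $r$. Hence $\ker\phi^j$ is a free $\F_q[T]/(T^j)$-module of rank $r$.

Fix a level $\ell\ge1$; all limits in this section are taken as $\ell\to\infty$. The equation $\phi^{\ell-1}(y)=x_r$ defines a finite \'etale cover of $\Omega$ of degree $Q^{\ell-1}$. The group $\Gamma$ of units of $\F_q[T]/(T^\ell)$ with constant term $1$ acts freely on it. The quotient is a finite \'etale cover
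\[X^\circ\longrightarrow\Omega\quad\mbox{of degree}\quad D=q^{d(\ell-1)}.\]
Its geometric fibers consist of the $\Gamma$-orbits of solutions $y$.

\subsection{A local computation}
\begin{lemma}\label{lem:local}
Let $k\supseteq\F$ be a separably closed field, and let $K=k((1/x_r))$. Let $x_1=1,x_2,\dots,x_d\in K$ be such that all their nontrivial $\F_q$-linear combinations are units. Define $\phi$ by (\ref{eq:phi}). Then there is a solution $y$ of $\phi^{\ell-1}(y)=x_r$ such that:
\begin{itemize}
\item[(a)] $K(y)=k((1/y))$ has degree $D$ over $K$ and contains $\ker\phi^\ell$;
\item[(b)] the $D$ conjugates of $y$ lie in distinct $\Gamma$-orbits;
\item[(c)] if $x_2,\dots,x_d\in k$, then $dx_r/dy$ is a unit of $k[[1/y]]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $w$ be the valuation with $w(x_r)=-1$. Let $H$ be the $\F_q$-span of $x_1,\dots,x_d$, and put $e(Y)=Y\prod_{0\neq v\in H}(1-Y/v)$. Then $\phi$ has integral coefficients and has the same reduction as $e$. By Hensel's lemma, $\phi(Y)=c$ has exactly $q^d$ integral roots in $K$ for each integral $c\in K$. So the integral elements of $K$ in $\ker\phi^\ell$ form a submodule $H_\ell$ of size $q^{d\ell}$.

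Put $y_1=x_r$, and suppose that $1/y_j$ is a uniformizer of $K(y_j)$. The Newton polygon of $\phi(Y)-y_j$ has vertices $(0,w(y_j))$, $(q^d,0)$ and $(Q,Q-q^d)$. So exactly $q^d$ roots have valuation $w(y_j)/q^d$. Let $y_{j+1}$ be one of them; then these roots form the coset $y_{j+1}+H$. It follows that $K(y_{j+1})/K(y_j)$ is totally ramified of degree $q^d$, with uniformizer $1/y_{j+1}$. Take $y=y_\ell$.

No nonzero element of $\F_q[T]y$ is integral, since an iterate of $\phi$ maps it into $\F_q^*x_r$. Counting gives $\ker\phi^\ell=H_\ell\oplus\F_q[T]y$. This proves (a).

For (b), it suffices to show that $\sigma y_j-y_j$ is an integral element of $K$ for every $K$-automorphism $\sigma$ of a separable closure. This is clear for $j=1$. If it holds for $j$, choose an integral $c\in K$ with $\phi(c)=\sigma y_j-y_j$. Then $\sigma y_{j+1}-c$ is a root of $\phi(Y)=y_j$ of valuation $w(y_{j+1})$. So it lies in $y_{j+1}+H$.

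For (c), put $\lambda=e(x_r)$. Comparing roots and linear terms gives $\phi=e-\lambda^{1-q}e^q$. Applying $\partial=d/dy$ to $\phi(y_{j+1})=y_j$ yields
\[\partial y_{j+1}=\partial y_j+(e(y_{j+1})/\lambda)^q\,\partial x_r.\]
Here $w(e(y_{j+1}))=w(y_j)\ge-1>-q^d=w(\lambda)$. So $1=\partial y_\ell$ is $\partial x_r$ times a unit.
\end{proof}

\subsection{Construction of the codes}
Let $E_1$ be the splitting field over $\F(s)$ of
\[\phi_s(Y)=Y-sY^{q^d}-(1-s)Y^Q,\]
and put $m=[E_1:\F(s)]$. The number $m$ does not depend on $\ell$.

First consider $s=1$. By Hensel's lemma, $\phi_s$ has $q^d$ integral roots in $\overline\F((1-s))$. They have distinct reductions, and one of them is $1$. Let $x_1=1,x_2,\dots,x_d$ be a basis of these roots, and let $x_r$ be any other root. The other $Q-q^d$ roots all have valuation $-1/(Q-q^d)$, so the local splitting field is $\overline\F((1/x_r))$.

These choices define a point $\xi\in\Omega(E_1)$ at which $\phi=\phi_s$. By Lemma \ref{lem:local}(b), the fiber of $X^\circ$ over $\xi$ is the spectrum of a field $E$ of degree $D$ over $E_1$. In particular, the smooth variety $X^\circ$ is irreducible.

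Next consider $s=0$. All roots of $\phi_s$ lie in $\F[[s]]$, and they reduce bijectively onto $\F$. So the $m$ embeddings $E_1\to\F((s))$ over $\F(s)$ specialize $\xi$ to $m$ distinct points of $\Omega(\F)$. At each of these points $\phi(Y)=Y-Y^Q$. The map $y\mapsto y^Q$ then acts as $1-T\in\Gamma$, so all $D$ points of the fiber of $X^\circ$ are rational.

Let $Z\subseteq X^\circ(\F)$ be the union of these $m$ fibers, and put
\[N=|Z|=mD=[E:\F(s)].\]
Since the cover is \'etale, each point of $Z$ lifts to an embedding $E\to\F((s))$. Thus $Z$ corresponds to $N$ distinct rational places of $E$. If $f$ is regular on $X^\circ$, its values on $Z$ are the values at these places of its image $\tilde f\in E$.

We now compactify. Map $\Omega$ to $\PP^{Q-2}$ by the coordinates $(1/v)_{0\ne v\in V}$. This identifies $\Omega$ with a closed subvariety of the torus on which all coordinates are nonzero, since inverting the coordinates turns the image into a linear section of the torus. Let $\overline\Omega$ be its closure. Let $\pi:X\to\overline\Omega$ be the normalization in the function field of $X^\circ$. Then $X$ is normal and projective, $\pi$ is finite, and $\pi^{-1}(\Omega)=X^\circ$.

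Put $\mL=\pi^*\mO(1)$ and $L_a=H^0(X,\mL^a)$. We trivialize $\mL$ on $X^\circ$ by the coordinate with $v=1$. Call the valuation $w$ of a prime divisor in $X\setminus X^\circ$ a \emph{boundary valuation}, and let $u_w$ be a function $1/v$ with the least value of $w$. Then $w(u_w)\le0$, and
\begin{equation}\label{eq:La}
L_a=\{f\mbox{ regular on }X^\circ:\ w(f)\ge a\,w(u_w)\mbox{ for all boundary valuations }w\}.
\end{equation}
Define $\mE_a=\{(f(x))_{x\in Z}:f\in L_a\}$. These codes are nested and satisfy Lemma \ref{lem:ag}(i).

\begin{proof}[Proof of Lemma \ref{lem:ag}(ii)]
Let $f\in L_a$, and let $w$ be a place of $E$. As $X$ is proper, the given $E$-point of $X$ extends to the valuation ring of $w$. Therefore $w(\tilde f)\ge a\min_vw(1/v)$, where $v$ runs over the nonzero roots of $\phi_s$. Each $u=1/v$ satisfies
\[u^{Q-1}=su^{Q-q^d}+1-s.\]
So $w(u)\ge0$ if $w(s)\ge0$, and $w(u)\ge w(s)/(q^d-1)$ otherwise. The pole divisor of $\tilde f$ thus has degree at most $aN/(q^d-1)$. If $f$ gives a nonzero word, then $\tilde f\ne0$, and this degree bounds the number of its zeros.
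\end{proof}

By the Hasse-Weil bound, $E$ has genus at least $(N-Q-1)/(2\sqrt Q)$. So for large $r$ and $\ell$, the functions defining $\mE_{2r^2}$ have degree far below the genus, a regime also considered in \cite{CDGM}. The Riemann-Roch theorem on $E$ guarantees no nonconstant functions there. We produce them on $X$ instead.

\subsection{Separating points}
Put $\omega=dx_2\wedge\cdots\wedge dx_r$. The bound in the next lemma does not depend on $\ell$.

\begin{lemma}\label{lem:form}
If $w$ is a boundary valuation and the rational form $f\omega$ is regular at $w$, then $w(f)\ge r\,w(u_w)$.
\end{lemma}
\begin{proof}
Write $u_w=1/v_1$, and put $H=\{v\in V:w(v)\ge w(v_1)\}$. This is a proper subspace of $V$, because the divisor of $w$ does not meet $X^\circ$. Extend $v_1$ to a basis of $H$, and then to a basis $v_1,\dots,v_r$ of $V$. Put $x_i'=v_i/v_1$.

The image of the divisor under $\pi$ has dimension $d-1$. Its function field is generated by the residues of the functions $v_1/v$, hence by the residues of the $x_i'$ with $2\le i\le\dim H$. So $\dim H=d$, and the residues of $x_2',\dots,x_d'$ are algebraically independent. Thus $w$ is trivial on $k_0=\F(x_2',\dots,x_d')$, and it restricts to the pole of $x_r'$ on $k_0(x_r')$.

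Apply Lemma \ref{lem:local} to $x_1',\dots,x_r'$, with $k$ the separable closure of $k_0$. Dividing $V$ by $v_1$ does not change the splitting field of $\phi^\ell$. This splitting field is Galois over $k_0(x_r')$ and contains the function field of $X$. By part (a), we can therefore embed the function field of $X$ in $k((1/y))$ so that the induced valuation is equivalent to $w$.

Let $\partial/\partial x_2',\dots,\partial/\partial x_d'$ act on the coefficients of series in $1/y$. These derivations and $\partial/\partial y$ preserve $k[[1/y]]$. So the regular form $f\omega$ takes an integral value on them. By part (c), $\omega'=dx_2'\wedge\cdots\wedge dx_r'$ takes the unit value $dx_r'/dy$. The change of affine chart in $\PP^d$ gives $\omega=cv_1^r\omega'$ with $c\in\F_q^*$. Hence $fv_1^r$ is integral.
\end{proof}

We recall the Cartier operator \cite[Section 1.3]{BK}. Let $P$ be a power of $Q$. A rational function on $X$ can be written uniquely as $f=\sum_\alpha f_\alpha^P\,x_2^{\alpha_2}\cdots x_r^{\alpha_r}$ with $0\le\alpha_i<P$. Put $\kappa(f)=f_{(P-1,\dots,P-1)}$. Then $\kappa$ is additive, and $\kappa(g^Pf)=g\kappa(f)$. The map $f\omega\mapsto\kappa(f)\omega$ does not depend on the choice of local coordinates. In particular, it preserves regularity at smooth points of $X$, which include the generic points of all prime divisors.

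For $W\subseteq Z$, let ${\rm Bs}_a(W)\subseteq X$ be the common zero set of the sections in $L_a$ that vanish on $W$. The next proof adapts the Frobenius method for adjoint line bundles \cite{MS}. Its first step is a standard vanishing statement for powers of an ideal; compare \cite{CEL}.

\begin{lemma}\label{lem:sep}
If $x\in W$ is an isolated point of ${\rm Bs}_a(W)$, then some $f\in L_{da+r+1}$ has $f(x)=1$ and vanishes on $W\setminus\{x\}$.
\end{lemma}
\begin{proof}
Let $f_1,\dots,f_j$ span the sections in $L_a$ that vanish on $W$, and let $\mI$ be the ideal sheaf they define. The sheaf $\bigoplus_{i\ge0}\mI^i\otimes\mL^{ia}$ is a quotient of $\mO_X[T_1,\dots,T_j]$, so it defines a coherent sheaf on $X\times\mathbb A^j$. Since $\mL$ is ample, Serre's vanishing theorem over $\F[T_1,\dots,T_j]$ \cite[III.5.3]{Ha} gives $c\ge0$ such that
\[H^1(X,\mI^i\otimes\mL^{ia+c})=0\quad\mbox{for all }i\ge0.\]
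So every section of $\mL^{ia+c}$ on the subscheme defined by $\mI^i$ extends to $X$.

If $w$ is a boundary valuation with $w(u_w)=0$, then $w(g_r)>0$, because $g_r=\pm\prod1/v$. So we can fix a power $g$ of $g_r$ such that, for all large $P$, the form $g\omega/u_w^{P-c}$ is regular at each of the finitely many boundary valuations $w$. Fix such a $P$ that is a power of $Q$.

At a point $x'\in Z$, the functions $x_i-x_i(x')$, $2\le i\le r$, are local parameters. Let $J_{x'}$ be the ideal generated by their $P$-th powers. If $x'\in W$, then $J_{x'}$ contains the stalk of $\mI^{dP}$. Since $x$ is isolated in the zero set of $\mI$, we may prescribe a section modulo $\mI^{dP}$ arbitrarily at $x$ and make it zero elsewhere. This gives $F\in L_{dPa+c}$ with
\[gF\equiv\prod_{i=2}^r(x_i-x_i(x))^{P-1}\pmod{J_x},\qquad gF\in J_{x'}\quad\mbox{for }x'\in W\setminus\{x\}.\]

Put $f=\kappa(gF)$. It is regular on $X^\circ$. The map $\kappa$ sends the displayed product to $1$, and it sends each $J_{x'}$ into the maximal ideal at $x'$. So $f$ has the required values.

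Finally, let $w$ be a boundary valuation. The form
\[\frac{gF\omega}{u_w^{P(da+1)}}=\frac{F}{u_w^{dPa+c}}\cdot\frac{g\omega}{u_w^{P-c}}\]
is regular at $w$. So is its image $f\omega/u_w^{da+1}$ under the Cartier operator. Lemma \ref{lem:form} and (\ref{eq:La}) now give $f\in L_{da+r+1}$.
\end{proof}

Write ${\rm Bs}(W)={\rm Bs}_{2r}(W)$. Let $W^+$ be the set of points of $Z$ that lie on an irreducible component of ${\rm Bs}(W)$ of positive dimension.

\begin{lemma}\label{lem:core}
For every $W\subseteq Z$ we have $|W^+|\le m|W|$. If $W$ is a union of supports of words of $\mE_{2r^2}^\perp$, then $W\subseteq W^+$.
\end{lemma}
\begin{proof}
Consider one of the $m$ fibers that make up $Z$, lying over $z\in\Omega(\F)$. It is the common zero set of the sections $1/v-1/v(z)\in L_1$. By Lemma \ref{lem:sep} with $a=1$, the evaluations at its points are linearly independent functionals on $L_{2r}$. The evaluations at points of $W^+$ lie in the span of those at points of $W$. So $W^+$ has at most $|W|$ points in each fiber.

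If $x\in W\setminus W^+$, then $x$ is isolated in ${\rm Bs}(W)$. Since $2rd+r+1\le2r^2$, Lemma \ref{lem:sep} gives a word of $\mE_{2r^2}$ whose support meets $W$ only in $x$. So no dual word supported in $W$ is nonzero at $x$.
\end{proof}

\subsection{Counting base loci}
Subvarieties are taken to be closed, reduced and irreducible over $\F$. The degree of a subvariety $S\subseteq X$ is the intersection number $\mL^{\dim S}\cdot S$. It equals the degree of $\pi(S)$ times the degree of the map $S\to\pi(S)$. In particular, $\deg X=D\deg\overline\Omega=O(N)$.

\begin{lemma}\label{lem:small}
For fixed $\Delta$, only $o(N)$ subvarieties of $X$ of positive dimension meet $X^\circ$ and have degree at most $\Delta$.
\end{lemma}
\begin{proof}
Since $\F$ is finite, $\PP^{Q-2}$ has only finitely many subvarieties of degree at most $\Delta$. So we may fix the image $S_0=\pi(S)$. Choose a smooth point $z\in(S_0\cap\Omega)(\overline\F)$ that is not $\F$-rational. Suppose that it is defined over $\F_{Q^b}$, and put $\sigma(y)=y^{Q^{b\Delta!}}$.

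The preimage in $X^\circ$ of the smooth locus of $S_0\cap\Omega$ is smooth. The varieties $S$ to be counted give disjoint components of it. Each has between $1$ and $\Delta$ geometric points over $z$, and $\sigma$ fixes these points. So it is enough to show that $\sigma$ fixes only $o(D)$ of the $\Gamma$-orbits over $z$.

The map $\sigma$ acts linearly on $\varprojlim\ker\phi^j\cong\F_q[[T]]^r$, where $\phi$ is specialized at $z$. We claim that it is not a scalar. Otherwise, take $j>b\Delta!$. Then $\sigma$ agrees on $\ker\phi^j$ with $a(\phi)$ for some $a\in\F_q[T]$ of degree less than $j$. Both are polynomials in $Y$ of degree less than $Q^j$, so $\sigma=a(\phi)$ identically.

The linear term gives $a(1)=0$, so $T-1$ divides $a$. As $\sigma$ is injective on $\overline\F$, so is $\phi(Y)-Y$. Hence $\phi(Y)=Y+g_rY^Q$, and $\phi(1)=0$ gives $g_r=-1$. Then all roots of $\phi$ lie in $\F$, so $z$ is $\F$-rational. This contradiction proves the claim.

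The solutions of $\sigma y\wedge y=0$ in $\F_q[[T]]^r$ therefore lie in finitely many proper eigenspaces, and they have Haar measure zero. So the measure of the solutions of $\sigma y\wedge y\equiv0\pmod{T^\ell}$ tends to zero. Thus only $o(Q^\ell)$ elements $y\in\ker\phi^\ell$ satisfy $\sigma y\in\Gamma y$. Each orbit over $z$ has $q^{\ell-1}$ elements, so $o(D)$ orbits are fixed.
\end{proof}

\begin{lemma}\label{lem:chain}
Along any chain $W_0\subseteq W_1\subseteq\cdots$ of subsets of $Z$, the set $W_i^+$ changes $o(N)$ times, uniformly in the chain.
\end{lemma}
\begin{proof}
Choose a basis $f_1,f_2,\dots$ of $L_{2r}$ so that, for each $i$, the sections vanishing on $W_i$ are spanned by an initial segment. Start with the list $\{X\}$. At step $j$, keep each member on which $f_j$ vanishes identically. Replace every other member by the components of its intersection with $\{f_j=0\}$, allowing repetitions in the list.

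After step $j$, the union of the list is the common zero set of $f_1,\dots,f_j$. So every component of every ${\rm Bs}(W_i)$ appears in some list.

When a member is replaced, the dimension drops by one, and the total degree is multiplied by at most $2r$. Hence all the subvarieties that ever appear have total degree at most $r(2r)^d\deg X=O(N)$. At most $O(N/\Delta)$ of them have degree greater than $\Delta$. Apply Lemma \ref{lem:small} and let $\Delta$ grow slowly. We find that only $o(N)$ of them have positive dimension and meet $Z$.

The sets $W_i^+$ increase with $i$. Each change requires such a component of ${\rm Bs}(W_i)$ that is not a component of any earlier ${\rm Bs}(W_j)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ag}(iii)}
\begin{proof}
Write $\nu=\nu_{\mE_{2r^2}}$. List $Z$ in a uniformly random order $z_1,\dots,z_N$, and put $Z_i=\{z_1,\dots,z_i\}$. Let $W_i$ be the union of the supports of the dual words supported in $Z_i$. These sets form a chain. Put
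\[p_i=\Pr[z_i\in W_i],\qquad e_i=\Pr[W_i^+\ne W_{i-1}^+].\]
Then $p_i=\E\,\nu(Z_i)-\E\,\nu(Z_{i-1})$. By symmetry, $\E|W_i|=ip_i$. By Lemma \ref{lem:chain}, $\sum_ie_i=o(N)$.

If $z_i\in W_i$, then $z_i\in W_i^+$ by Lemma \ref{lem:core}. So either $z_i\in W_{i-1}^+$ or $W_i^+\ne W_{i-1}^+$. Given $Z_{i-1}$, the point $z_i$ is uniform among the remaining $N-i+1$ points. Using $|W_{i-1}^+|\le m|W_{i-1}|$, we get
\[p_i\le\frac{m\,\E|W_{i-1}|}{N-i+1}+e_i\le\frac{mi}{N-i+1}\,p_i+e_i.\]
For $i\le i_0=\lfloor N/(4m)\rfloor$, the coefficient of $p_i$ on the right is at most $1/3$. Thus $p_i\le\frac32e_i$, and $\E\,\nu(Z_{i_0})=o(N)$.

Take $\tau=1/(8m)$. Then $|U_\tau|\le i_0$ with probability $1-o(1)$. Since $\nu$ is monotone and at most $N$, it follows that $\E\,\nu(U_\tau)=o(N)$.
\end{proof}

This completes the proofs of Lemma \ref{lem:ag}, Lemma \ref{lem:mother} and Theorem \ref{thm:1}.

\section{List decoding of quantum codes with transversal gates}
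\subsection{CSS codes and transversal gates}
Binary codes $C_2\subseteq C_1\subseteq\F_2^n$ define a CSS code with $k=\dim C_1/C_2$ logical qubits. Its distances $d_X$ and $d_Z$ are the least weights in $C_1\setminus C_2$ and in $C_2^\perp\setminus C_1^\perp$. We call it \emph{$(\delta_X,\delta_Z,L)$-list-decodable} if two conditions hold. In each coset of $C_1$, the words of weight at most $\delta_Xn$ fall into at most $L$ classes modulo $C_2$. In each coset of $C_2^\perp$, the words of weight at most $\delta_Zn$ fall into at most $L$ classes modulo $C_1^\perp$. Thus errors that differ by a stabilizer are counted once, as in \cite{LS} and unlike in \cite{JXZ}.

Put $R_t={\rm diag}(1,e^{2\pi i/2^t})$, so that $R_3$ is the $T$ gate. Suppose that $C_1/C_2$ is identified with $\F_2^k$ so that every word in the class $a$ has weight congruent to $-\wt(a)$ modulo $2^t$. The logical basis state $|a\rangle$ is the uniform superposition of the words in that class. Applying $R_t^{-1}$ to every physical qubit therefore applies $R_t$ to every logical qubit. In this case we say that $R_t$ is \emph{transversal}.

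\subsection{List decoding random CSS codes with a transversal gate}
\begin{thm}[Main Theorem II]\label{thm:2}
For every $t\ge2$ there is $\rho_t>0$ with the following property. Let $\delta_X,\delta_Z\in(0,1/2)$ and $\eps>0$ satisfy
\[1-H_2(\delta_X)<\rho_t\quad\mbox{and}\quad R:=1-H_2(\delta_X)-H_2(\delta_Z)-\eps>0.\]
Then for infinitely many $n$ there is a CSS code on $n$ qubits, with $\lfloor Rn\rfloor$ logical qubits, $d_X>\delta_Xn$ and $d_Z>\delta_Zn$, on which $R_t$ is transversal and which is $(\delta_X,\delta_Z,2^{3/\eps})$-list-decodable.
\end{thm}

We attach the logical qubits to a code of Lemma \ref{lem:mother} through an auxiliary code. Codes of the following kind are known \cite{SJ}; we include a proof of the form that we need.

\begin{lemma}\label{lem:outer}
For every $t\ge2$ there is $\mu\in(0,1)$ such that, for every sufficiently large finite set $J$, there is a linear code $A\subseteq\F_2^P\times\F_2^J$ with $|P|\ge\mu|J|$ and the following properties:
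\begin{itemize}
\item[(a)] $\wt(c|_P)\equiv\wt(c|_J)\pmod{2^t}$ for all $c\in A$;
\item[(b)] every word of $A^\perp$ that is nonzero on $P$ has more than $\mu|J|$ nonzero entries in $J$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $h=2^{t-1}$, and fix a large even $b>h$. By \cite{GS}, there are curves over $\F_{2^b}$ whose genera $g$ tend to infinity with bounded consecutive ratios, and which have $(2^{b/2}-1+o(1))g$ rational points. Choose disjoint sets $P$ and $J_0$ of rational points, with $|P|=g$ and $|J_0|=h2^{h+1}g+1$. Choose a divisor $G$ of degree $4g$ supported at one further rational point.

Let $A_0$ consist of the words
\[\big(f|_P,\ (\Tr(\gamma f(x)))_{x\in J_0,\,\gamma\in\F_{2^b}^*}\big),\qquad f\in L(G),\ f(P)\subseteq\F_2.\]
By the Riemann-Roch theorem, the values of $f\in L(G)$ on $P$ and on any $g$ points of $J_0$ can be prescribed freely. So a dual word that is nonzero on $P$ has more than $g$ nonzero entries outside $P$.

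We claim that a word $c\in A_0^{*h}$ that vanishes outside $P$ is zero. Write $c$ as a sum over $j$ of products of the words given by functions $f_{j1},\dots,f_{jh}$. Let $\Sigma$ be the set of $a\in(\Z/b)^h$ with $\sum2^{a_i}\equiv1\pmod{2^b-1}$. For $x\in J_0$,
\[0=\sum_{\gamma\ne0}\gamma^{-1}c(x,\gamma)=\sum_j\sum_{a\in\Sigma}\prod_if_{ji}(x)^{2^{a_i}}.\]
By Lemma \ref{lem:carry}, we may take $-h<a_i\le0$. The function $\sum_j\sum_a\prod_if_{ji}^{2^{a_i+h-1}}$ lies in $L(h2^{h-1}G)$ and vanishes on $J_0$, so it is zero. Its values on $P$ are $|\Sigma|\,c|_P$. Moreover, $|\Sigma|$ is odd, since in $\F_{2^b}$ it equals $\sum_{\gamma\neq0}\gamma^{-1}\Tr(\gamma)^h=\sum_{\gamma\neq0}\gamma^{-1}\Tr(\gamma)=1$. This proves the claim.

Over $\F_2$ we have $A_0^{*j}\subseteq A_0^{*h}$ for $1\le j\le h$. By Lemma \ref{lem:witt} and the claim, an element of $\Lambda(A_0)$ is determined by its entries outside $P$. The sum of its entries on $P$ is thus a homomorphism of those outside $P$. Since $\Z/2^t$ is injective as a module over itself, this homomorphism is a linear form with coefficients in $\{0,\dots,2^t-1\}$.

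Repeat each coordinate outside $P$ as many times as its coefficient. This gives (a) with $O(g)$ coordinates, and it keeps the bound on dual words. Take the largest $g$ for which these coordinates fit into $J$, and pad with zero coordinates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Let $M\subseteq\F_2^N$ run through the $\tau$-free family of Lemma \ref{lem:mother}. Put $\eta=2^\tau-1$, $\sigma=\min\{\tau/2,\eta^2/16\}$ and $\gamma=\mu\sigma/4$.

\emph{Step 1: gluing.} Let $J_1$ contain each coordinate independently with probability $\sigma$. A word of weight $w$ has at least half of its support in $J_1$ with probability at most $2^w\sigma^{w/2}\le(\eta/2)^w$. By Lemma \ref{lem:sam}, the expected number of such words in $M^\perp$ with $w\ge2\gamma N$ is at most $2^{-2\gamma N+o(N)}$.

By Markov's inequality, we can fix $J_1$ so that there is no such word, $|J_1|=(\sigma+o(1))N$, and $\E\,\nu_M(U_{\tau/2}\cup J_1)=o(N)$. In particular $\nu_M(J_1)=o(N)$. So there is $J\subseteq J_1$ of size $\lceil\sigma N/2\rceil$ such that $M$ projects onto $\F_2^J$. Let $I$ be the complement of $J$, and put $n=|I|$. With $A$ as in Lemma \ref{lem:outer}, define
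\[G=\{(a,c|_I):\ c\in M,\ (a,c|_J)\in A\},\qquad G_0=\{u:(0,u)\in G\}.\]
Since $M$ is $2^t$-divisible, Lemma \ref{lem:outer}(a) gives
\begin{equation}\label{eq:phase}
\wt(u)\equiv-\wt(a)\pmod{2^t}\quad\mbox{for all }(a,u)\in G.
\end{equation}
The code $G_0$ contains the shortening of $M$ at $J$. Hence $\nu_{G_0}(U)\le\nu_M(U\cup J)$, and the codes $G_0$ are $(\tau/2)$-free.

We claim that
\begin{equation}\label{eq:priv}
(y_P,y_I)\in G^\perp\ \mbox{and}\ \wt(y_I)\le\gamma N\quad\Longrightarrow\quad y_P=0.
\end{equation}
Indeed, $y_I$ is orthogonal to the shortening of $M$, so it extends to a word $(y_J,y_I)\in M^\perp$. As $M$ projects onto $\F_2^J$, it follows that $(y_P,y_J)\in A^\perp$. If $y_P\neq0$, then $\wt(y_J)>\mu|J|\ge2\gamma N$. This contradicts the choice of $J_1$.

Taking $y_I=0$ in (\ref{eq:priv}) shows that $G$ projects onto $\F_2^P$. Fix a linear map $s$ with $(a,s(a))\in G$ for all $a$. If $y\in G_0^\perp$, then the functional $a\mapsto\langle y,s(a)\rangle$ defines a vector $y_P$ with $(y_P,y)\in G^\perp$. So every $y\in G_0^\perp$ of weight at most $\gamma N$ is orthogonal to $G|_I$.

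\emph{Step 2: the random code.} Choose $\rho_t\le\mu\sigma/2$ so small that Lemma \ref{lem:balls} applies to $G_0$ and $\delta_X$, and that $H_2(\delta_Z)<\rho_t$ implies $2\delta_Z\le\gamma$. Put $k=\lfloor Rn\rfloor\le|P|$ and $k'=\lceil(H_2(\delta_Z)+\eps/2)n\rceil$. Regard $\F_2^k$ as a coordinate subspace of $\F_2^P$.

Let $\Psi:\F_2^k\times\F_2^{k'}\to G_0$ be a uniformly random linear map, and put $\Enc(a,a')=s(a)+\Psi(a,a')$. Let $C_1$ be the image of $\Enc$, and let $C_2$ be the image of the messages with $a=0$. Put $j=\lceil3/\eps\rceil$. We argue as in \cite{ZP}.

Linearly independent messages have independent encodings, each uniform on a coset of $G_0$. By Lemma \ref{lem:balls}, each lies in a given ball of radius $\delta_Xn$ with probability at most $2^{-k-k'-\eps n/2+o(n)}$. So with probability $1-o(1)$, no nonzero message is encoded into $B(0,\delta_X)$, and no ball contains the encodings of $j$ independent messages. Then $\Enc$ is injective, $d_X>\delta_Xn$, and the lists for bit flips have size at most $2^{j-1}$. By (\ref{eq:phase}), $R_t$ is transversal.

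The syndrome of $y\in\F_2^I$ is the functional $a'\mapsto\langle y,\Psi(0,a')\rangle$. Words that are linearly independent modulo $G_0^\perp$ have independent uniform syndromes. There are at most $2^{k'-\eps n/2}$ words of weight at most $\delta_Zn$. So with probability $1-o(1)$, those with syndrome zero all lie in $G_0^\perp$, and those with any one syndrome span a space of dimension less than $j$ modulo $G_0^\perp$.

By Step 1, a word of $G_0^\perp$ of weight at most $2\delta_Zn$ lies in $C_1^\perp$. Hence $d_Z>\delta_Zn$, and the lists for phase flips have size at most $2^{j-1}\le2^{3/\eps}$.
\end{proof}

\end{document}
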